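# Lower Bounds for Nonlinear Cycle Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for solving nonlinear Laplacian systems by cycle updates. Friedman and Landsberg showed that $\tilde O(k^2m\log(kn/\epsilon))$ updates on the cycles of one spanning tree suffice, each taking $\tilde O(n)$ time. Here $k$ bounds the nonlinearity, $n$ and $m$ count nodes and edges, and $\epsilon$ is the accuracy. For $k\ge 6$ and $\epsilon\le k^{-40}$ we construct sparse systems on which every spanning tree, and every sequence of updates that never overshoot, needs $\Omega(k^2m\log(1/\epsilon))$ updates on cycles of length $\Omega(n)$. The tree and the updates may be chosen with knowledge of the solution. The run starts from the solution of the linear system, or from the flow on a tree fixed in advance.

If the tree is replaced by any $M$ cycles fixed before the demands, then $\Omega(k^2m/\log M)$ long updates are needed for inverse polynomial accuracy, even with moderate over-relaxation. If these steps must also have inverse polynomial relative error, then every implementation, with any data structure, makes $\Omega(k^2mn/\log M)$ oracle calls to the nonlinear functions. The bounds use no complexity assumptions. They apply to cycle updates and not to all algorithms.

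## 1. Introduction

Kelner et al. [1] solve a linear Laplacian system in nearly linear time by repeatedly balancing the flow around one cycle of a spanning tree. Friedman and Landsberg [2] extended this method to edges whose response is nonlinear, with slopes between $1/k$ and $k$. The extension loses a factor of $k^2$ in the number of updates and a factor of $n$ in the cost of each. Their paper proposes several ways to recover these losses: a better dependence on $k$, a warm start from the linear problem, a spanning tree of small diameter, and a special data structure. It identifies the factor $n$ as the main problem.

We show that on sparse graphs, and at high accuracy, both losses occur at once and belong to the method. Our first example is a series-parallel network whose functions have at most two slopes. Its resistances change as the error shrinks, and every spanning tree is poor for a constant fraction of the scales. Consequently, updates that do not overshoot must traverse cycles of total length $\Omega(k^2mn\log(1/\epsilon))$, even from the warm start and even if the tree is chosen with hindsight. This matches the running time in [2] up to logarithmic factors. The example is necessarily nonlinear, since by [1] every linear network has a tree for which the rate of convergence does not depend on $k$.

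Our second example shows that, at inverse polynomial accuracy, polynomially many cycles chosen before the demands save only logarithmic factors. It also shows that when the steps are computed to inverse polynomial precision from oracles, no data structure avoids paying for the length of the cycles. The precise statements are in Section 10.

## 2. Related Work

The upper bounds that we match are those of [1, 2]. Deweese et al. [3] studied the cost of linear cycle updates experimentally. The closest later work is by Henzinger et al. [4]. They bound the number of cycle updates for $p$-norm flows, using a new tree at each step. They also prove a data structure lower bound for the dual, linear *cut* updates, assuming the online matrix-vector conjecture. We know of no earlier lower bound for nonlinear cycle updates.

Lower bounds for coordinate descent [5], and for vertex relaxation in any order [6], take the coordinates as given. In our first result the solver selects the coordinates after seeing the instance. We use three familiar ideas: coordinate descent stalls along a ridge [7], the available energy bounds the sum of the squared steps, and an oracle can hide small bumps [8].

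Some restriction on the method is necessary. If any cycle may be used, the best one removes a $1/m$ fraction of the excess energy regardless of $k$, an idea that goes back to Weintraub [9]. Outside cycle updates, operator splitting contracts by $(k-1)/(k+1)$ per linear Laplacian solve (see [10]), and broad classes of convex flow problems can be solved in almost linear time [11].

## 3. Model and Cycle Updates

Let $G=(V,E,w)$ be a connected graph with positive weights. The system of [2] is
$$\sum_{j\in N(i)}w_{ij}h_{ij}(x_i-x_j)=b_i\qquad(i\in V).$$
Each $h_e$ must be *admissible*: it is odd and continuous, $h_e'$ is left-continuous, $1/k\le h_e'<k$, and $vh_e'(v)$ is strictly increasing. Algorithms have oracles for $h_e$, $h_e^{-1}$ and $h_e'$. Throughout,
$$k\ge6,\qquad K=k^2/4,$$
and all implied constants are absolute.

Orient the edges. We work with the currents $f_e=w_eh_e(g_e)$, where $g_e$ is the potential drop across $e$. The *law* of $e$ gives the drop in terms of the current:
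$$\psi_e(f)=h_e^{-1}(f/w_e).$$
Thus $h_e'=1/(w_e\psi_e')$, and the last admissibility condition says that $\psi_e/\psi_e'$ is strictly increasing. A flow is *b-feasible* if the net current leaving each node $i$ is $b_i$. In these variables the energy of [2] is
$$\Phi(f)=\sum_e\int_0^{f_e}\psi_e(u)\,du .$$
It is strictly convex. The solution $f^*$ is its b-feasible minimizer, characterized by having total drop zero around every cycle.

A *cycle update* adds a current $t$ around an oriented simple cycle $C$. The derivative of the energy in $t$ is the total drop $G_C$ around $C$. It is increasing and vanishes at a unique $t^*$. We consider steps $t=\omega t^*$, where $\omega$ may change from one update to the next.

- An update is *damped* if $0\le\omega\le1$.
- An update is *relaxed* if $0\le\omega\le3/2$ and the energy does not increase.

Damped updates are relaxed. They include the exact updates of [2], the steps in $[t^*/4,3t^*/4]$ considered there, and binary search rounded toward zero.

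We allow two kinds of *start rule*. A *tree start* uses the b-feasible flow supported on a spanning tree $T_0$, which, as in [2], is fixed before $b$. The *linear start* uses the currents of the solution of the linear system with weights $w$ and demands $b$.

## 4. Links and Branches

Both examples are obtained from a directed multigraph, the *skeleton*, by replacing each of its edges with a path called a *branch*. A branch consists of at least two *links*, and a link is a path of two edges. All edges are oriented along their branch.

Each branch $B$ has a scale $r_B>0$, and we write $r_e=r_B$ for its edges. These edges share a law $\psi$ with
$$r_B\le\psi'\le Kr_B .$$
The first edge of each link has weight $2/(kr_B)$ and the second has weight $4/(kr_B)$. It follows that $1/k\le h_e'\le k/2$.

We specify the demands by giving each link a *bias* $\beta$. Let $f^*$ equal $\beta$ on the first edge of the link and $-\beta$ on the second, and let $b$ be the demands that this flow meets. Since $\psi$ is odd, every link has total drop zero. Hence $f^*$ is the solution. Note that the biases affect only $b$, and not the graph, weights or functions.

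The b-feasible flows are the flows $f^*+y$, where the *error* $y$ is a circulation on the skeleton. With error $u$, a link has drop $\psi(u+\beta)+\psi(u-\beta)$, which is odd in $u$. Let $\psi_B(u)$ be the sum of these drops over $B$. Then
$$\Phi(f^*+y)-\Phi(f^*)=\sum_B\int_0^{y_B}\psi_B(u)\,du. \tag{1}$$
Every term is nonnegative. We call this quantity the *gap*.

A spanning tree omits at most one edge from each branch. The branches that it contains completely form a spanning tree of the skeleton, and the tree cycles of the two trees correspond.

## 5. Accuracy

Following [2], let $\hat w_e=f_e^*/\psi_e(f_e^*)$, interpreted as $1/\psi_e'(0)$ when $f^*_e=0$. Put $\|x\|^2=\sum_{ij\in E}\hat w_{ij}(x_i-x_j)^2$. A flow is *$\epsilon$-accurate* if the potentials $x$ that its drops induce on some spanning tree satisfy $\|x-x^*\|\le\epsilon\|x^*\|$. In our graphs, accurate potentials force accurate currents.

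**Lemma 1.** *If $f^*+y$ is $\epsilon$-accurate, then*
$$\sum_er_ey_e^2\le2K^2\epsilon^2\sum_er_e(f_e^*)^2 .$$

*Proof.* We have $\hat w_e\ge1/(Kr_e)$. On a tree edge the drop differs from its optimal value by at least $r_e|y_e|$. The tree contains at least half of each branch, so
$$\|x-x^*\|^2\ge\frac1{2K}\sum_er_ey_e^2.$$
On the other hand, $\|x^*\|^2=\sum_ef_e^*\psi_e(f_e^*)\le K\sum_er_e(f_e^*)^2$. $\square$

## 6. Initialization

The biases have two jobs. One link in each branch, its *switch*, sets the resistance of the branch. The other links place the starting flow.

**Lemma 2.** *Fix a start rule, a circulation $y^0$ on the skeleton, and a number $\beta_B$ for each branch. There are biases such that the starting flow is $f^*+y^0$ and one link of each branch $B$, its switch, has bias $\beta_B$. If $B$ has $L$ links, its other links have a common bias. This bias is $\pm y^0_B$ for a tree start and $-(3Ly_B^0+\beta_B)/(L-1)$ for the linear start.*

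*Proof.* For a tree start, take as the switch a link contained in $T_0$. If $B$ has an omitted edge, choose the sign of the other biases so that $f^*+y^0$ vanishes on that edge. Then $f^*+y^0$ is b-feasible and supported on $T_0$, so it is the starting flow.

For the linear start, a link with bias $\beta$ and error $u$ has linear drop
$$\frac{kr_B}{2}(u+\beta)+\frac{kr_B}{4}(u-\beta)=\frac{kr_B}{4}(3u+\beta).$$
With the stated biases and $u=y^0_B$, these drops sum to zero on each branch. Hence $f^*+y^0$ solves the linear system. $\square$

## 7. Stars

We now construct the first example. Fix an integer $d\ge2$ and $0<\epsilon\le k^{-40}$, and set
$$R=\epsilon^{-1/5}/2,\qquad a_j=R^{-j},\qquad F=10K^2d^2/\epsilon .$$
Then $R\ge128K^4$ and $a_5=32\epsilon$.

The skeleton has two terminals $s,s'$, joined by two branches from $s$ to $s'$ called *cables*. Each cable has $d$ links and a linear law $\psi(f)=r_Bf$, with total resistance $\rho=d/F^2$.

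There are also $d$ *stars*. A star has its own center and four branches directed away from it. Branches 1 and 2 end at $s$, and branches 3 and 4 end at $s'$. Each has two links and scale 1. The law on branch $j$ has slope $K$ for $|f|<(a_j-a_{j+1})/2$ and slope 1 beyond that. The corresponding functions $h_e$ are admissible. Altogether $n=17d$ and $m=20d$.

Apply Lemma 2 with the following data.

- The starting errors are $(1,-1,1,-1)$ on each star and $(F,-F)$ on the cables.
- The switch has bias $(a_j+a_{j+1})/2$ on branch $j$ of a star, and bias 0 on a cable.

The other link of a star branch then has $1\le|\beta|\le7$. Writing $\psi_j$ for the drop across branch $j$, we obtain
$$4u\le\psi_j(u)\le4Ku\qquad(u\ge0), \tag{2}$$
$$\psi_j(u)=4u+(K-1)\,\big|[0,u]\cap[a_{j+1},a_j]\big|\qquad(0\le u\le a_1), \tag{3}$$
where $|\cdot|$ denotes length. Thus each branch has high resistance in its own band of errors.

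By (1) and (2), the starting gap is at most $8dK+d\le9dK$. Damped updates do not increase it. So throughout a run,
$$|y_B|\le\sqrt{9dK/2}\ \text{ on star branches},\qquad \rho|y_B|\le\sqrt{18\rho dK}\le\epsilon\ \text{ on cables}. \tag{4}$$

For the rest of this section, suppose that the updates are damped and use the tree cycles of a tree $T$ that contains a whole cable. Then $T$ contains exactly one whole branch of each star. Call this branch the *hub* and the other three *leaves*. An update involving the star moves error between the hub and one leaf.

Fix a star, and let its hub be branch $j$. Let $p$ be the sum of the positive parts of the leaf errors, and let $q$ be the sum of their negative parts, both taken as nonnegative numbers. Conservation at the center gives $y_j=q-p$. We track
$$\mu=\min(p,q),$$
the error that still has to pass from leaf to leaf through the hub. Initially $\mu=1$, whichever branch is the hub.

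**Lemma 3.** *If an update on leaf $i$ lowers $\mu$ to $\mu'$, then*
$$\psi_j(\mu-\mu')\le\psi_i(\mu')+\epsilon .$$

*Proof.* Use primes for values after the update. Since the drops are odd functions, we may assume that $y_i$ decreases. Then $q'\ge q\ge\mu$, so $\mu'=p'$. Consequently
$$y_j'=q'-p'\ge\mu-\mu',\qquad y_i'\le p'=\mu'.$$
The update does not pass the minimizer, so the drop around the cycle, oriented along leaf $i$, is still nonnegative. This drop is $\psi_i(y_i')-\psi_j(y_j')$, plus possibly the drop across a cable, which is at most $\epsilon$ by (4). The claim follows by monotonicity. $\square$

The next lemma shows that $\mu$ moves slowly through the band of the hub and cannot jump over it.

**Lemma 4.** *Before $\mu\le Ka_5$ holds, the star takes part in $\Omega(K\log(1/\epsilon))$ updates whose cycles contain a cable.*

*Proof.* Consider an update that lowers $\mu$ to $\mu'$. If $\mu'<Ka_{j+1}$, then Lemma 3 and (2) give
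$$\mu\le(K+1)\mu'+\epsilon\le2K^2a_{j+1}. \tag{5}$$

Suppose instead that $Ka_{j+1}\le\mu'\le a_j$. By (3), a leaf $i<j$ has $\psi_i(\mu')=4\mu'$, and a leaf $i>j$ has $\psi_i(\mu')\le4\mu'+Ka_{j+1}\le5\mu'$. Lemma 3 therefore gives $\psi_j(\mu-\mu')\le6\mu'$. The number $D=7\mu'/K$ lies in $[a_{j+1},a_j]$, so
$$\psi_j(D)\ge K(D-a_{j+1})\ge6\mu'.$$
Hence $\mu-\mu'\le D$, that is,
$$\mu\le(1+7/K)\mu'. \tag{6}$$

Let $\bar\mu$ be the point of $[2K^2a_{j+1},a_j]$ closest to $\mu$. By (5) and (6), an update lowers $\ln\bar\mu$ by at most $7/K$. This quantity must fall by $\ln(R/(2K^2))\ge\frac12\ln R$. So the star takes part in at least $(K/14)\ln R\ge3$ updates.

Only one of its three tree cycles avoids the cable. In the sequence of updates involving the star, consecutive updates on that cycle combine into a single damped update. The count above applies after they have been combined, and then at least a third of the updates use the cable. $\square$

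## 8. Chains

The second example allows many more cycles. Fix integers $M\ge2$ and $d\ge300$, and let
$$\ell=\lceil8\ln(2M)\rceil,\qquad\theta=8d\ell.$$
The skeleton has $d$ internally disjoint *chains* from $s$ to $s'$. A chain consists of $\ell$ *beads* in series. A bead is a pair of parallel branches, each with two links and scale 1. Their law is the odd function with
$$\psi'(f)=\min\{K,\max\{1,|f|/\theta\}\}.$$
It is admissible: $\psi/\psi'$ is continuous, it increases where $\psi'$ is constant, and on $[\theta,K\theta]$ it equals the strictly increasing function $f/2+\theta^2/(2f)$.

One cable runs from $s'$ back to $s$. It has $Q=2d\ell$ edges, scale $r=1/(dQ)$, and law $\psi(f)=3rf/2$. Thus $m=10d\ell$ and $8d\ell\le n\le m$.

Let $\mathcal C$ be any set of at most $M$ cycles. A cycle through the cable follows one chain and selects one branch in each bead. In each bead, independently and uniformly, declare one branch *stiff* and the other *soft*. By Hoeffding's inequality, a given cycle through the cable has fewer than $\ell/4$ stiff branches with probability at most $e^{-\ell/8}\le1/(2M)$. Fix an outcome in which this happens to no cycle of $\mathcal C$.

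Apply Lemma 2 with the following data.

- The starting error is 1 on soft branches, 0 on stiff branches, and $d$ on the cable.
- The switch has bias $(K+1)\theta$ on stiff branches, and bias 0 elsewhere.

Write $Y$ for the error on the cable. A *successful run* is a sequence of relaxed updates on cycles of $\mathcal C$ that leads from the start to a $(kn)^{-4}$-accurate flow.

The next two lemmas use only two facts about the cable laws: their slopes lie in $[r,2r]$, and the cable has drop zero at $f^*$. This will allow us to perturb them later.

**Lemma 5.** *In a successful run, the steps on cycles through the cable satisfy $\sum t^2\le54d/K$.*

*Proof.* The starting gap is at most $2d\ell+d\le3d\ell$. Let $\mathcal S$ be the convex set of b-feasible flows with gap at most $3d\ell$. By (1), every chain branch has $|y_B|\le2d\ell$ on $\mathcal S$.

Every chain link has either $|\beta|\le6$ or $|\beta|=(K+1)\theta$. So on $\mathcal S$ each chain edge has a constant slope, and this slope is $K$ on the switches of stiff branches. Consider a cycle of $\mathcal C$ through the cable. Its chain edges have a constant total slope $A\ge K\ell/2$, and the cable adds at most $2/d$. The second derivative of the energy along this cycle therefore lies in $[A,2A]$ on $\mathcal S$.

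The flows before and after an update, and the minimizer along its cycle, all lie in $\mathcal S$. If $\omega\le1$, the energy falls by at least $At^2/2$. If $1\le\omega\le3/2$, it falls by at least
$$\tfrac12A(t^*)^2-A(t^*/2)^2\ge At^2/9.$$
Summing over the run gives $(K\ell/18)\sum t^2\le3d\ell$. $\square$

For each integer $i\in[0.6Kd,\,0.9Kd]$, let *cell* $i$ be the interval $[(i-\frac12)/K,(i+\frac12)/K)$. A run *visits* a cell if some update through the cable leaves $Y$ in that cell.

**Lemma 6.** *A successful run visits at least $Kd/2700$ cells.*

*Proof.* Cable biases have absolute value at most $6d$. Hence
$$\sum_er_e(f_e^*)^2\le8d\ell(2K\theta)^2+36d\le5K^2n^3.$$
Lemma 1 now gives $Y^2/d\le1$ at the end of the run. So $Y$ starts above all the cells and ends below them.

Suppose that $J$ cells are visited. We may assume $J+1\le0.1Kd$. The unvisited cells then form at most $J+1$ intervals, of total length at least $0.2d$. Each interval is jumped by a single update, to which we assign it. The squared step of an update is at least the sum of the squared lengths assigned to it. By Cauchy–Schwarz and Lemma 5,
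$$\frac{(0.2d)^2}{J+1}\le\frac{54d}{K}.$$
Thus $J+1\ge Kd/1350$, and the result follows since $Kd\ge2700$. $\square$

## 9. Oracles

A long cycle need not be expensive, as the data structure of [1] shows. To turn length into cost, we hide an independent number in each cable edge for each cell.

Fix a smooth function $\chi\ge0$ that is supported in $(-1,1)$ and is at least 1 on $[-\frac12,\frac12]$. For each cable edge $e$ and cell $i$, draw $\xi_{e,i}$ independently and uniformly from $[0,1]$. Define
$$\pi_e(Y)=\sigma\sum_i\xi_{e,i}\,\chi(KY-i),\qquad\sigma=\frac{c}{K^2d}.$$
At most two terms are nonzero at any point. For a sufficiently small absolute constant $c>0$ we therefore have
$$|\pi_e|\le1/K,\qquad|\pi_e'|\le1/2,\qquad|\pi_e''|\le1/(15d).$$

For $Y\in(d/2,d)$, add $r\pi_e(Y)$ to the law of $e$ at the current $f_e^*+Y$, and extend this change to keep the law odd. By Lemma 2, either $f_e^*=0$ or $d\le|f_e^*|\le6d$. The currents $f_e^*+Y$ thus have one sign, have absolute value at most $7d$, and differ from $\pm f_e^*$. So the extension is well defined and $f^*$ remains the solution. The starting flow is also unchanged, since neither start rule uses the laws.

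The new slopes lie in $[r,2r]$. Moreover,
$$|\psi_e\psi_e''|\le14dr\cdot\frac{r}{15d}<(\psi_e')^2,$$
so $\psi_e/\psi_e'$ is strictly increasing and the functions remain admissible.

Call a successful run *precise* if every step satisfies $|t-t^*|\le\delta|t^*|$, where $\delta=(kn)^{-6}$.

**Lemma 7.** *Suppose that a randomized algorithm knows everything except the numbers $\xi_{e,i}$, and makes fewer than $KdQ/10800$ oracle calls. The probability that it outputs the cycles and steps of a precise run is $O(n^{-2})$.*

*Proof.* A call specifies an edge and either a current or a drop. At a given drop, the perturbation moves the current by at most $1/K$. The answer therefore depends only on the law over a known interval of currents of length $2/K$. This involves at most four of the hidden numbers, and we reveal them to the algorithm.

Condition on the algorithm's random choices and on everything revealed. Its output is now fixed, and the unrevealed numbers remain independent and uniform. By Lemma 6, we may assume that the output visits at least $Kd/2700$ cells. Fewer than $KdQ/2700$ numbers were revealed. So there are a visited cell $i$ and a cable edge $e$ for which $\xi_{e,i}$ is unrevealed. Condition on all the other numbers as well.

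Choose an update through the cable that ends in cell $i$. The flow after it is determined by the output. At this flow, the drop $G_C$ around the updated cycle is an affine function of $\xi_{e,i}$, with slope at least $r\sigma$ in absolute value.

If the run is precise, the proof of Lemma 5 gives $|t^*|\le4d\ell$. The total slope around the cycle is at most $5K\ell$, so $|G_C|\le20Kd\ell^2\delta$ after the update. The probability of this event is at most
$$\frac{40Kd\ell^2\delta}{r\sigma}=O(K^3d^4\ell^3\delta)=O(n^{-2}).\qquad\square$$

## 10. Main Results

We first treat a single tree. It may depend on the demands and on the solution, and it need not be the tree used for a tree start.

**Theorem 1.** *Let $k\ge6$, $0<\epsilon\le k^{-40}$ and $d\ge2$. There is a simple weighted series-parallel graph with $n=17d$ and $m=20d$, carrying admissible functions with at most two slopes, with the following property. For each start rule there are demands $b$ such that, for every spanning tree $T$, every sequence of damped updates on tree cycles of $T$ that reaches an $\epsilon$-accurate flow contains*
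$$\Omega\big(k^2m\log(1/\epsilon)\big)$$
*updates on cycles with at least $m/10$ edges.*

*Proof.* Use the system of Section 7, in which a cable has $m/10$ edges. Each star contributes at most $8+8\cdot49=400$ to $\sum_er_e(f_e^*)^2$. The two cables contribute at most $2\rho(6F)^2=72d$. By Lemma 1, the final error satisfies
$$\sum_er_ey_e^2\le(32K\epsilon)^2d. \tag{7}$$

Suppose that $T$ contains a whole cable. By (7), at least half of the stars end with all branch errors at most $32K\epsilon=Ka_5$ in absolute value. Among three leaves, either at most one error is positive or at most one is negative. So these stars end with $\mu\le Ka_5$. Each tree cycle meets the branches of at most one star, and summing Lemma 4 over these stars gives the bound.

Suppose instead that $T$ contains neither cable completely. Then every tree cycle through a cable also contains a star branch. By (4), its step is at most $\sqrt{18dK}$ in absolute value. The first cable starts with error $F$, and by (7) it ends with error at most $32K\epsilon F\le F/2$. The number of updates through it is therefore at least
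$$\frac{F}{2\sqrt{18dK}}\ge\frac{Kd}{\epsilon}\ge Kd\ln(1/\epsilon).\qquad\square$$

Next we allow an arbitrary collection of cycles, such as the cycles of many trees. It may depend on the graph, the weights and the functions, but not on the demands.

**Theorem 2.** *Let $k\ge6$, $M\ge2$ and $d\ge300$. There is a simple weighted series-parallel graph with admissible functions and $n,m=\Theta(d\log M)$, with the following property. For each start rule and each set $\mathcal C$ of at most $M$ cycles there are demands $b$ such that every sequence of relaxed updates on $\mathcal C$ that reaches a $(kn)^{-4}$-accurate flow contains $\Omega(k^2m/\log M)$ updates on cycles with at least $m/5$ edges.*

*Proof.* Use the system of Section 8. The cable has $m/5$ edges, and each visited cell requires a separate update through it. Apply Lemma 6. $\square$

**Theorem 3.** *Take the graph, weights, start rule, cycles and demands of Theorem 2, with $d$ above an absolute constant. There is a distribution on admissible functions with the following property. Suppose that a randomized algorithm outputs, with probability at least $1/2$, a sequence of relaxed updates on $\mathcal C$ that reaches a $(kn)^{-4}$-accurate flow and whose steps have relative error at most $(kn)^{-6}$. Then in the worst case it makes*
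$$\Omega\big(k^2mn/\log M\big)$$
*oracle calls, regardless of its other computation and storage.*

*Proof.* This is Lemma 7, since $KdQ=\Theta(k^2mn/\log M)$. $\square$

Finally, a data structure that must serve arbitrary requests cannot avoid this cost by taking coarse steps.

**Corollary 1.** *Let $k\ge 6$. Consider a data structure that is given a spanning tree and oracles for the functions. On each request it updates a given tree cycle with some $\omega\in[1/4,1]$ and reports the step. For infinitely many $n$, some sparse instance and some sequence of requests force it to make $n/\log^{O(1)}(kn)$ oracle calls per request on average, counting preprocessing.*

*Proof.* Take $M=d^2$ with $d$ large. Let $T_0$ be the low stretch tree of [2], which depends only on the graph and its weights. Let $\mathcal C$ be its $d(\ell+1)\le M$ tree cycles.

The main theorem of [2] gives expected accuracy $\epsilon$ after $\tilde O(k^2m\log(kn/\epsilon))$ random updates of relative error at most $1/(2k^2)$, from the tree start. Apply it with $\epsilon=(kn)^{-4}/2$. By Markov's inequality, the final flow is $(kn)^{-4}$-accurate with probability at least $1/2$.

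Implement each update by $O(\log(kn))$ consecutive requests on the same cycle. Each request multiplies the remaining step by at most $3/4$, so together they form a damped update of relative error at most $(kn)^{-6}$. This uses $k^2m\log^{O(1)}(kn)$ requests, while Theorem 3 requires $\Omega(k^2mn/\log n)$ calls. $\square$

## 11. Concluding Remarks

For damped updates on one tree, on sparse graphs and at high accuracy, the bound of [2] cannot be improved by more than logarithmic factors. This holds for the number of updates and for their total length. Neither a different tree, a different order, nor the linear warm start changes it. With oracle access and precise steps, the factor $n$ also survives every data structure.

The hypotheses mark where improvement may still be found. Our results do not cover methods with momentum, or trees that are rebuilt during the run as in [4]. It would be interesting to know how many rebuilds are needed to remove the dependence on $k$. Corollary 1 uses repeated requests, so it does not exclude a data structure that is fast only for coarse steps in a random order. We also leave open whether the product $k^2mn$ is necessary on dense graphs.
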